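# The Harmonic Distance Histogram Determines Almost All Regular Graphs Of Fixed Degree At Polynomial Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Verma and Zhang represent a graph by the histogram of its pairwise harmonic distances (effective resistances), aiming at a feature that is unique, stable, sparse and fast. We prove that this histogram, with only polynomially many bins, identifies almost every regular graph of fixed degree. Precisely, fix $d\ge3$ and let $G$ be a uniformly random $d$-regular graph on $n$ vertices. With probability tending to one, the histogram with binwidth $n^{-4d-27}$ determines $G$ among all connected unweighted graphs. Moreover, $G$ can be recovered in time $n^{O(d)}$ from any unordered list of its resistances with that accuracy. Conversely, a binwidth of $O(1/n)$ is necessary. The main tool is an anticoncentration theorem for the Green function of a random regular graph that holds at arbitrarily small polynomial scales.

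## 1 Introduction

A graph feature must ignore vertex labels, and the simplest way to ignore them is to pool all pairwise distances into one histogram. Verma and Zhang [1] proposed this for their family of graph spectral distances (FGSD), and selected the harmonic distance for graph classification. They proved that the *labeled* distance matrix determines the graph. Their feature, however, discards two further things: which pair produced each value, and all digits below the binwidth. Their main evidence that little is lost is an enumeration of graphs with at most ten vertices.

Some graphs are certainly lost. Strongly regular graphs with equal parameters have the same multiset for every spectral distance, because each function of the Laplacian is a fixed combination of the identity, adjacency and all-one matrices. So the question concerns typical graphs. Regular graphs of fixed degree are a demanding test. Color refinement cannot distinguish any two of the same order and degree, and in a random one almost all resistances tend to a single constant.

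We show that the small fluctuations around that constant encode the whole graph. Kirchhoff's law at a vertex of degree $d$ forces many short linear relations among resistances, and these can be found without knowing any labels. The difficulty is to exclude *accidental* relations, even approximate ones. There are $n^{\Theta(d)}$ candidates, so each must be shown to be very unlikely. We do this with chains of edge switchings that open or close a long path between two given vertices. A path of length $\ell$ changes the Green function by about $(d-1)^{-\ell}$, so these chains supply randomness at every sufficiently small polynomial scale.

**Our contributions, for fixed $d\ge3$ and almost all $d$-regular graphs, are:**

- Uniqueness of the harmonic histogram at inverse polynomial binwidth, against all connected unweighted competitors.
- Polynomial-time reconstruction from unlabeled resistances with adversarial errors of inverse polynomial size.
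- An anticoncentration theorem for bounded linear combinations of Green function entries.
- The exact sparsity of the histogram at this binwidth, and a lower bound on the resolution that uniqueness requires.

## 2 Related Work

Earlier work falls into three groups. The first concerns graphs determined by their exact multiset of resistances. Baxter conjectured that all graphs are, and counterexamples followed quickly. Xu, Zhou and Pan [2] recount this history and construct arbitrarily large families sharing a multiset. The positive results we know treat particular families, most recently complete bipartite graphs [3]. For a different invariant, the generalized adjacency spectrum, Xiang [4] proved that $G(n,1/2)$ is determined with high probability. Random regular graphs can be canonically labeled from distance data attached to individual vertices [5], but a pooled histogram does not retain such data.

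The second group is unlabeled distance geometry, where generic points in a fixed dimension are recovered from their distances [6, 7]. Connelly, Gortler and Theran [8] detect cycles through integer relations among unlabeled lengths, and our decoder is similar in spirit. They draw the coordinates at random. Here the numbers are dictated by the graph, and their genericity has to be proved.

The third group supplies techniques. Switchings go back to McKay [9]. Bauerschmidt, Huang and Yau [10] combine them with tree approximations of the Green function. Such approximations are much coarser than the scales needed here. Decoupling was used for anticoncentration by Costello, Tao and Vu [11]. Varying the decoupling with the Fourier frequency is an idea from the local limit theorems of Berkowitz [12] and of Sah and Sawhney [13].

## 3 Harmonic Graph Spectrum and Random Regular Graphs

**Basic Setup and Notations**: Graphs are simple and unweighted unless stated otherwise. For a connected graph, $L$ is the Laplacian and $M=L^+$ is the Green function. We write $\mathbf 1_u$ for the indicator of $u$ and $J$ for the all-one matrix. For a pair $e=uv$, put $\chi_e=\mathbf 1_u-\mathbf 1_v$. The harmonic distance is
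$$R(e)=\chi_e^TM\chi_e .$$
The spectrum $\mathcal R(G)$ is the multiset of these $\binom n2$ numbers. The feature $\mathcal F_h(G)$ is its histogram with bins $[jh,(j+1)h)$. Two multisets are *$\varepsilon$-close* if some bijection between them moves each element by at most $\varepsilon$.

We fix $d\ge3$, let $n\to\infty$ with $dn$ even, and set
$$q=d-1,\qquad \varepsilon=n^{-4d-27},\qquad t=\lfloor\tfrac1{30}\log_qn\rfloor,\qquad T=\lfloor t/2\rfloor .$$
A *walk* is always non-backtracking, unless it is called lazy.

**Good Graphs**: A $d$-regular graph on $[n]$ is *good* if:

- (G1) all adjacency eigenvalues but the first have modulus at most $q^{0.55}+q^{0.45}$;
- (G2) every ball of radius $6t$ induces a graph with at most one cycle;
- (G3) there are at most $\log n$ cycles of length at most $r_n$.

Here $r_n\le\log\log n$ tends to infinity sufficiently slowly. A uniformly random $d$-regular graph is good with probability $1-o(1)$. Indeed, Friedman [14] bounds the nontrivial eigenvalues by $2\sqrt q+o(1)$. Lubetzky and Sly [15, Lemma 2.1] prove (G2) for radius $\lfloor\frac15\log_qn\rfloor$. The number of cycles of each fixed length has a Poisson limit [16]. By (G1), the Laplacian gap is at least $\gamma=d-q^{0.55}-q^{0.45}>0$.

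**Tuples and Stars**: A *$\delta$-tuple* is a list $(e_0;e_1,\dots,e_\delta)$ of distinct vertex pairs, with *head* $e_0$ and unordered *tails* $e_1,\dots,e_\delta$. Its *value* is $\sum_{i\ge1}R(e_i)-\delta R(e_0)$. Tuples are *disjoint* if they share no pair.

Suppose $x$ has neighbors $u_1,\dots,u_\delta$, and $y$ is neither $x$ nor a neighbor. We call $(xy;u_1y,\dots,u_\delta y)$ a *star* with *center* $x$. Since $LM=I-J/n$, its value is
$$\kappa_x=\sum_{u\sim x}M(u,u)-\delta M(x,x)-\frac2n, \tag{1}$$
whatever $y$ is. Thus, in any connected graph, a vertex of degree $\delta$ produces $n-1-\delta$ disjoint tuples of equal value.

## 4 Uniqueness of the Harmonic Graph Spectrum

**Theorem 1 (Uniqueness at Polynomial Resolution)** *Fix $d\ge3$. With probability $1-o(1)$, a uniformly random $d$-regular graph $G$ on $n$ vertices has the following property. Every connected graph $H$ with $\mathcal R(H)$ $\varepsilon$-close to $\mathcal R(G)$ is isomorphic to $G$. In particular, $\mathcal F_h(G)$ determines $G$ among connected graphs for every $h\le\varepsilon$.*

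**Implications**: The competitor $H$ is not assumed to be regular, sparse or random. Only $O(d\log n)$ bits of each distance are used. All proofs are in the supplementary material.

### 4.1 Anticoncentration of the Green Function

Let $S$ be a set of vertices. Two directed edges $xx'$ and $yy'$ with $x\neq y$ are *gates* for $S$ if the walks of lengths $1,\dots,2t$ that begin with either edge all have different endpoints, none in $S\cup\{x,y\}$. Thus the gates lead into two disjoint trees that avoid $S$.

**Theorem 2 (Anticoncentration)** *Fix integers $d\ge3$, $s\ge1$ and $K\ge18$. Let $C$ be a symmetric $n\times n$ matrix supported on $S\times S$, with $|S|\le s$ and entries of modulus at most $s$. Let $x,x',y,y'\in[n]$ and $z\in\mathbb R$. For a uniformly random $d$-regular graph $G$, consider the event that $G$ is good, that $xx'$ and $yy'$ are gates for $S$, and that*
$$|(MCM)(x,y)|\ge\frac1{\log n}\qquad\text{and}\qquad|\operatorname{tr}(CM)-z|\le n^{-K}.$$
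*This event has probability $O(n^{17-K})$, with a constant depending only on $d,s,K$.*

**Implications**: The exponent $K$ is arbitrary, while the loss $n^{17}$ is fixed. We can therefore take a union bound over all short integer relations. Some nondegeneracy condition is unavoidable, since (1) gives exact relations.

## 5 Stability of the Harmonic Graph Spectrum

**Theorem 3 (Stable Reconstruction)** *Fix $d\ge3$. With probability $1-o(1)$, a uniformly random $d$-regular graph $G$ has the following property. Given any list $\varepsilon$-close to $\mathcal R(G)$, Algorithm 1 outputs a graph isomorphic to $G$ using $n^{O(d)}$ arithmetic operations.*

**Implications**: The errors may be chosen after seeing $G$. They may come from binning, numerical computation or perturbed edge weights. For example, all resistances of a good graph are at most $2/\gamma$. By Rayleigh monotonicity, multiplying each edge weight by a factor within $1\pm\gamma\varepsilon/4$ therefore moves each resistance by at most $\varepsilon$.

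## 6 Sparsity of the Harmonic Graph Spectrum

**Theorem 4 (Sparsity and Necessary Resolution)** *Fix $d\ge3$ and let $G$ be a uniformly random $d$-regular graph.*

1. *With probability $1-o(1)$, the resistances of any two distinct pairs differ by more than $n\varepsilon$. For $h\le\varepsilon$, the feature $\mathcal F_h(G)$ is then a binary vector with exactly $\binom n2$ ones.*
2. *For any sequence $h\ge16/(\gamma n)$, with probability $1-o(1)$ some non-isomorphic $d$-regular graph has the same feature $\mathcal F_h$ as $G$.*

**Implications**: At $h=\varepsilon$ the feature has $O(n^{4d+27})$ coordinates, of which fewer than $n^2$ are nonzero. Verma and Zhang conjectured that the harmonic distance takes strictly fewer distinct values than the other decreasing filters. Part 1 shows that this fails on almost all $d$-regular graphs, where it takes the largest possible number.

## 7 Fast Computation and Inversion of the Spectrum

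Put $P=I-L/(2d)$. Then
$$M=\frac1{2d}\sum_{j\ge0}\Big(P^j-\frac Jn\Big). \tag{2}$$
On a good graph, $O(\log n)$ terms give every resistance within $\varepsilon/2$. Since $P$ is sparse, this costs $O(n^2\log n)$ operations on numbers of $O(\log n)$ bits. After binning at width $\varepsilon/2$, the result is still a valid input for the following decoder. It forms tuples from entries of the input list and computes their values from those entries.

---
**Algorithm 1** Recovering $G$ from an unordered list.

**Input:** the degree $d$ and a list $\varepsilon$-close to $\mathcal R(G)$.

1. For each $d$-tuple, with computed value $z$, greedily choose a maximal disjoint family of $d$-tuples whose computed values lie within $4d\varepsilon$ of $z$.
2. Keep the families with at least $n-(d+2)\sqrt n$ members.
3. Group kept families whose numbers $z$ differ by at most $12d\varepsilon$. Choose one family from each group as a vertex.
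4. Join two distinct chosen families if at least $n/2$ entries are heads in one and tails in the other.

---

## 8 Conclusion

On almost all regular graphs of fixed degree $d\ge3$, the harmonic histogram at inverse polynomial binwidth is a complete invariant that can be computed and inverted in polynomial time. The result is asymptotic, and its bins are far finer than those used in practice. The best exponent of the binwidth lies between $1$ and $4d+27$, and we do not determine it. We also do not treat irregular random graphs or the biharmonic distance.

# Supplementary Material

## A Preliminaries

In a graph with at most one cycle, there are at most two walks of any given length between two given vertices, one for each direction around the cycle. By (G2), this applies to walks of length at most $6t$ in a good graph.

Let $B$ be the transition matrix of the uniformly random walk on directed edges. Lubetzky and Peres [17, Proposition 3.1] show that $qB$ is unitarily similar to a block diagonal matrix. Its blocks are $q$, entries $\pm1$, and bounded triangular $2\times2$ blocks whose diagonal entries solve $\theta^2-\lambda\theta+q=0$ for the nontrivial adjacency eigenvalues $\lambda$. By (G1), these roots have modulus at most $q^{0.55}$. Hence, in a good graph,
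$$B^j(e,f)=\frac{1+O(1/n)}{dn}\qquad(j\ge5\log_qn). \tag{3}$$

Put $c=q/(q^2-1)$. The Green function of the infinite $d$-regular tree at distance $r$ is $cq^{-r}$.

**Lemma 1** *There is $\beta=\beta(d)>0$ with the following property. Suppose a $d$-regular graph on $n$ vertices has Laplacian gap at least $\gamma/4$, and has $O(\log n)$ walks of length at most $T$ from $u$ to $v$. Summing over these walks $w$,*
$$M(u,v)=c\sum_wq^{-|w|}+O(n^{-\beta}).$$

**Proof**: Let $p_j(r)$ be the probability that the lazy walk on the tree is at a given vertex at distance $r$ after $j$ steps. Lifting to the tree gives $P^j(u,v)=\sum_wp_j(|w|)$ for $j\le T$. Also $\frac1{2d}\sum_jp_j(r)=cq^{-r}$. Truncate this series and (2) at $j=T$. The two spectral gaps make both tails $e^{-\Omega(T)}$, and the terms $J/n$ contribute $O(T/n)$. ∎

## B Proof of Theorem 1

We use Theorem 2, which is proved independently in Section C. Set $K=4d+26$, so that $n^{-K}=n\varepsilon$.

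A *test matrix* is a symmetric integer matrix with entries of modulus at most $4d$, supported on $S\times S$ for a specified set $S$ of at most $4d+4$ vertices. Call a good graph *generic* if $|\operatorname{tr}(CM)|>n^{-K}$ whenever $C$ is a test matrix and $S$ has gates $xx',yy'$ with $|(MCM)(x,y)|\ge1/\log n$. There are $O(n^{4d+8})$ choices of $S,C,x,x',y,y'$. By Theorem 2, $G$ is generic with probability $1-o(1)$. The rest of the proof is deterministic.

**Local Limits**: We argue by contradiction along sequences of generic graphs with $n\to\infty$, each carrying a bounded list of vertices. Pass to a subsequence on which each distance between listed vertices is constant or tends to infinity, and their neighborhoods of each fixed radius stabilize. The limit $\mathbb T$ is a finite disjoint union of infinite $d$-regular graphs, each with at most one cycle. A test matrix on the listed vertices may be assumed constant.

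Define *depth* in each component as the distance to its cycle, or to a chosen root if it is a tree. Every vertex has at least one child. So any function on depths at most $j$ that is harmonic at depths less than $j$ extends to a harmonic function on $\mathbb T$.

**Lemma 2** *Suppose a test matrix satisfies $|\operatorname{tr}(CM)|\le n^{-K}$ along such a sequence. Then $\phi^TC\psi=0$ for all harmonic functions $\phi,\psi$ on $\mathbb T$.*

**Proof**: By Lemma 1, $M$ converges entrywise to $g(u,v)=c\sum_wq^{-|w|}$, summed over walks in $\mathbb T$. Passing to the limit in $LM=I-J/n$ and $M\succeq(I-J/n)/(2d)$ shows that $g(z,\cdot)$ is harmonic off $z$ and that $g$ is positive definite.

Let $V$ be the set of vertices at one fixed depth exceeding all depths in $S$. Any harmonic function agrees on $V$ with a combination of the $g(z,\cdot)$, $z\in V$. By the maximum principle, it also agrees on $S$. So it suffices to prove $(gCg)(x_0,y_0)=0$ for $x_0,y_0\in V$.

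Suppose this fails, and fix $j$ with $q^j>|S|+3$. If $x$ and $y$ are descendants $j$ levels below $x_0$ and $y_0$, the formula for $g$ gives
$$(gCg)(x,y)=q^{-2j}(gCg)(x_0,y_0)\ne0.$$
Thus $|(MCM)(x,y)|\ge1/\log n$ for all these pairs when $n$ is large. We contradict genericity by finding gates at one such pair.

In the finite graph, take a breadth-first tree of the ball of radius $6t$ about $x_0$. It omits at most one edge. Among the $q^j$ candidates, choose $x$ whose subtree avoids $S$, $y_0$ and the ends of the omitted edge. This subtree is a full $q$-ary tree, attached to the rest of the graph only at $x$ and at its leaves. Choose $y$ likewise in the ball about $y_0$, avoiding $S$, $x$ and the ends of the omitted edge there.

The tree paths of length at most $j+2t$ from $y_0$ through $y$ avoid $x$, since their vertices before $y$ have smaller depth than $x$. They are also too short to reach the top $2t$ levels below $x$ through the leaves. Hence edges from $x$ and $y$ to children are gates. ∎

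Call a finitely supported vector on $\mathbb T$ *null* if it is orthogonal to every harmonic function.

**Lemma 3**

1. *If $\mathbb T$ is a forest, a null vector with at most four nonzero entries is a multiple of some $L\mathbf 1_x$.*
2. *The positive entries of a nonzero integer null vector sum to at least $d$.*
3. *If $u_0,\dots,u_\delta$ are distinct, $1\le\delta\le d$, and $v=\delta\mathbf 1_{u_0}-\sum_{i\ge1}\mathbf 1_{u_i}$ is null, then $\delta=d$ and $u_1,\dots,u_d$ are the neighbors of $u_0$.*

**Proof**: First, every null vector $v$ is $Lw$ for a finitely supported $w$, integer if $v$ is. Suppose the greatest depth in the support of $v$ is positive. For siblings $u,u'$ at that depth, testing against a harmonic extension of $\mathbf 1_u-\mathbf 1_{u'}$ gives $v(u)=v(u')$. Adding multiples of $L\mathbf 1_p$, for their parents $p$, therefore clears this depth. Repeating leaves a null vector supported at depth zero. It vanishes, because harmonic functions are arbitrary there.

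(1) Suppose $w$ has at least two support vertices. If they lie in one tree, the subtree they span has two leaves. Each has $q$ neighbors outside that subtree at which $Lw\neq0$. Since $w^TLw>0$, there is also a nonzero entry within the support of $w$. This gives at least $2q+1\ge5$ entries. If the support meets several trees, each contributes at least four.

(2) For a finite nonempty set $Y\subset\mathbb T$, the edge boundary has size $d|Y|-2e(Y)\ge d$. Equality requires that $Y$ be a single vertex, or that $d=3$ and $Y$ be a triangle. Put $Y_\pm=\{\pm w>0\}$. If $Y_\pm$ is nonempty and $w$ is integer, then
$$\pm\sum_{u\in Y_\pm}v(u)=\sum_{uu'\in\partial Y_\pm}|w(u)-w(u')|\ge|\partial Y_\pm|\ge d. \tag{4}$$
The entries of $v$ sum to zero, so the claim follows.

(3) By part 2, $\delta=d$, and (4) is an equality for each nonempty $Y_\pm$. In that case $w=\pm1$ on $Y_\pm$ and $w=0$ on its outside neighbors. If $Y_+$ were a triangle, $v$ would have three positive entries. Hence $Y_+\subseteq\{u_0\}$.

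If $Y_-$ is nonempty, it contains $u_1,\dots,u_d$ and so is a triangle. One of the three trees hanging from it avoids $u_0$. Then $w$ vanishes on that tree, so $v=1$ at its root, a contradiction. Hence $w=\mathbf 1_{u_0}$. ∎

**Lemma 4** *Every generic graph of sufficiently large order has the following properties.*

1. *If $x\ne x'$, then $|\kappa_x-\kappa_{x'}|>n^{-K}$.*
2. *Let $1\le\delta\le d$. In any disjoint family of $\delta$-tuples with values in an interval of length $n^{-K}$, at most $\sqrt n$ members are not stars.*

**Proof**: (1) Take a limit of counterexamples. By (1), $\kappa_x-\kappa_{x'}=\operatorname{tr}(CM)$ for a diagonal test matrix. For harmonic $\phi$, put
$$E(x)=\sum_{u\sim x}\phi(u)^2-d\phi(x)^2=\sum_{u\sim x}(\phi(u)-\phi(x))^2.$$
Lemma 2 gives $E(x)=E(x')$. Assume $x$ is at least as deep as $x'$.

If $x$ has two children $u,u'$, extend $\mathbf 1_u-\mathbf 1_{u'}$ harmonically beyond their depth. Then $E(x)=2$ and $E(x')=0$. Otherwise $d=3$, $x$ lies on a cycle and $x'$ has depth zero. Extend $\mathbf 1_x$ from depth zero, giving siblings equal values. Then $E(x)=6$ and $E(x')\le2$. Both cases are contradictions.

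(2) Suppose more than $\sqrt n$ members are not stars. Write each as a vector of $2\delta+2$ vertices. The Erdős–Rado sunflower lemma [18] gives $n^{\Omega(1)}$ of them on which every coordinate is either constant (*core*) or injective (*petal*). By disjointness, each pair in a tuple has a petal endpoint.

By (G3), only polylogarithmically many vertices lie within $r_n$ of a bounded set or of a cycle of length at most $r_n$. So we can choose two tuples whose petal vertices are farther than $r_n$ from the core, from these cycles, and from the petal vertices of the other tuple. In the limit, the components containing the first tuple's petal vertices form a forest $\mathbb T_1$ with no other listed vertices.

The difference of the two values is $\operatorname{tr}(CM)$ for a test matrix. Apply Lemma 2 with $\phi$ supported on $\mathbb T_1$. The second tuple contributes nothing, so the first satisfies
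$$\sum_{i\ge1}(\chi_{e_i}^T\phi)(\chi_{e_i}^T\psi)=\delta(\chi_{e_0}^T\phi)(\chi_{e_0}^T\psi). \tag{5}$$

Let $p_i\ne0$ be the restriction of $\chi_{e_i}$ to $\mathbb T_1$. Taking $\psi=\phi$ shows that $p_0^T\phi=0$ implies $p_i^T\phi=0$. Thus some $p_i-\lambda p_0$ is null. It has at most four nonzero entries. If it has four, they are $1,-1,\lambda,-\lambda$, and no three of these are equal. Lemma 3(1) gives $p_i=\lambda p_0$.

The pairs $e_i$ are distinct, so the common support of the $p_i$ is a single vertex $y$. Hence $e_i=u_iy$ for distinct core vertices $u_i$. Now take $\phi$ to be the indicator of $\mathbb T_1$ in (5). It follows that $\delta\mathbf 1_{u_0}-\sum_{i\ge1}\mathbf 1_{u_i}$ is null. By Lemma 3(3), the tuple is a star for large $n$, a contradiction. ∎

**Lemma 5** *In a good graph of sufficiently large order, every edge has smaller resistance than every non-edge, and non-edges have resistance greater than $2/d$.*

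**Proof**: Non-adjacent $u,v$ have at most two common neighbors, by (G2). Choose $u'\sim u$ and $v'\sim v$ that are not common neighbors, and put $f=\chi_{uv}+\chi_{u'v'}/d$. Then $f^TLf\le2d-2q/d^2$. Dirichlet's principle gives
$$R(uv)\ge\frac4{f^TLf}\ge\frac2d+\frac{2q}{d^4}.$$

For an edge $e$, expand $R(e)$ by Lemma 1. The walks of lengths $0$ and $1$ contribute $2/d$. Group the others by the walk $w$ left after deleting any initial and final traversal of $e$. Each group contributes $\pm c(1-1/q)^2q^{-|w|}$, with a plus sign exactly when $w$ is closed. Groups cut off by the length bound contribute $o(1)$ in total.

A closed $w$ exists only if $e$ is off the local cycle, and it is then based at the endpoint nearer that cycle. There are two for each winding number $j\ge1$, of length at least $3j$. Therefore
$$R(e)\le\frac2d+\frac{2c(1-1/q)^2}{q^3-1}+o(1)=\frac2d+\frac2{qd(q^2+q+1)}+o(1).$$
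This is smaller than the first bound, because $q^2(q^2+q+1)>(q+1)^3$ for $q\ge2$. ∎

**Completing the Proof**: Let $G$ be generic, and let $\pi$ map the pairs of $H$ bijectively to those of $G$, changing resistances by at most $\varepsilon$. Then $H$ has $n$ vertices.

Foster's identity $\sum_{e\in E}R(e)=\operatorname{tr}(LM)=n-1$ holds in both graphs. If $H$ had more than $dn/2$ edges, Lemma 5 would make their total resistance at least $n-1+2/d-n^2\varepsilon>n-1$. So $H$ has average degree at most $d$.

Let $x$ have degree $\delta\le d$ in $H$. Its $n-1-\delta$ stars map to disjoint tuples of $G$ with values in an interval of length $4d\varepsilon$. By Lemma 4, all but $\sqrt n$ of these are stars with a common center $\hat x$. In particular $\delta=d$, so $H$ is $d$-regular.

For each $x$, the pair $\pi(xy)$ contains $\hat x$ for $n-O(\sqrt n)$ vertices $y$. A vertex lies in only $n-1$ pairs, so $x\mapsto\hat x$ is injective.

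Let $u\sim x$ in $H$. For $n-O(\sqrt n)$ vertices $y$, we have
$$\pi(xy)=\hat xy^*,\qquad\pi(uy)=vy^*\ \text{ with }v\sim\hat x,\qquad\hat u\in\pi(uy).$$
The map $y\mapsto y^*$ is injective, so we may choose $y$ with $y^*\ne\hat u$. Then $\hat u=v\sim\hat x$. A bijection between $d$-regular graphs that preserves edges is an isomorphism. ∎

## C Proof of Theorem 2

Let $\mathcal A$ be the set of graphs in the event. We cover $\mathcal A$ almost evenly by cubes of graphs related by switchings, and prove anticoncentration on each cube. All estimates are uniform over $\mathcal A$.

### Step 1: Frames

Let $\rho=\lfloor\eta\log_qn\rfloor$, with $\eta=\eta(d)>0$ so small that $10\rho\le T$ and $n^{-\beta}\le q^{-2\rho}$. For each integer $\ell\in[16\log_qn,(K+1)\log_qn]$, fix integers $k=k(\ell)$ and $\rho_0,\dots,\rho_k$ with
$$\rho\le\rho_j\le6\rho/5,\qquad k+\sum_j\rho_j=\ell,\qquad2\le k=O(1).$$
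Taking $k+1=\lfloor(\ell+1)/(\rho+1)\rfloor$ and nearly equal $\rho_j$ achieves this.

A *chain* of length $\ell$ consists of vertex sequences $Q_0,\dots,Q_k$, called *segments*, and extra vertices $a_j',b_j'$ for $1\le j\le k$. The segment $Q_j$ has $\rho_j$ steps. The segment $Q_0$ begins with $x,x'$, and $Q_k$ ends with $y',y$.

Let $a_j$ be the last vertex of $Q_{j-1}$ and $b_j$ the first vertex of $Q_j$. The four *sites* $a_j,b_j,a_j',b_j'$ form the $j$th *switch*, which has two states:
$$\text{off: edges }a_ja_j',\ b_jb_j';\qquad\qquad\text{on: edges }a_jb_j,\ a_j'b_j'.$$

A *frame* is an ordered list of $m=\lceil\log^2n\rceil$ chains of each length $\ell$. Its size is polylogarithmic. Let $\sigma$ assign a state to every switch. In each chain, the segments and switch edges concatenate into sequences that we call *runs*. Each edge $a_j'b_j'$ of an on switch is a run by itself. The frame has *type $\sigma$ in $G$* if every run is a walk in $G$.

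We count frames of type $\sigma$ in $G\in\mathcal A$. A chain with $f\ge1$ off switches has $k-f$ single-edge runs. Its other $f+1$ runs have $\ell+f$ edges in total, and two of them have a prescribed end edge. The number of choices is therefore
$$(dn)^{k-f}(dn)^{f-1}q^{\ell-1}=(dn)^{k-1}q^{\ell-1}.$$
For $f=0$, one run joins the two gates, and (3) gives the same count up to a factor $1+O(1/n)$.

Let $W$ be the product of $(dn)^{k-1}q^{\ell-1}$ over all chains. Every $G\in\mathcal A$ has $(1+o(1))W$ frames of each type. Every $d$-regular graph has at most $W$ frames of the all-off type.

### Step 2: Most frames are isolated

Call the vertices and edges of the runs *marked*. A frame of type $\sigma$ in $G$ is *isolated* if:

- (I1) The runs are paths. They are vertex-disjoint, except that runs from the same gate may share their first edges there, fewer than $\rho/5$ of them. No marked vertex other than $x,y$ lies in $S$.
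- (I2) No walk of length at most $T$ leaves a marked vertex other than $x,y$ by an unmarked edge and ends at a marked vertex or in $S$.

**Lemma 6** *For $G\in\mathcal A$ and any $\sigma$, a uniformly random frame of type $\sigma$ is isolated with probability $1-o(1)$.*

**Proof**: A position on a run is *early* if it is within $t$ steps of an end of that run at a gate, and *late* otherwise. Consider the following events.

- (a) Two runs from the same gate share their first $\lceil\rho/5\rceil$ edges.
- (b) A late position is within distance $T$ of $S\cup\{x,y\}$ or of a cycle of length at most $2t$.
- (c) A late position is within distance $T$ of a position on another run, or of a position at least $t$ steps away on its own run.

The runs are independent random walks. From any directed edge, $t$ further steps reach any given vertex with probability $O(q^{-t})$. They therefore end within distance $T$ of a given vertex with probability $O(q^{T-t})$. By (G2), they can end within distance $T$ of at most one cycle of length at most $2t$, and do so with probability $O(tq^{T-t})$. The same bounds hold after more steps, and for the uniformly distributed positions of a run with two free ends.

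For a run joining both gates, two positions cut it into three intervals. The longest has at least $5\log_qn$ steps. By (3), its transition probability cancels the normalizing probability up to a factor $2$. The joint law of the two positions is thus at most twice their law under an unconditioned walk from one gate, or under independent walks from the two gates. So the preceding bounds still hold.

Likewise, each instance of (a) has probability $O(q^{-\rho/5})$. There are polylogarithmically many instances in all, so with probability $1-o(1)$ none of (a)–(c) occurs. Assume this.

A piece of a run with fewer than $t$ steps contains no cycle. Indeed, by (b) such a cycle would use only early positions, and these lie in the trees beyond the gates. Together with (a)–(c) and the definition of gates, this proves (I1).

Suppose a walk $w$ violates (I2). If neither end is late, $w$ starts in a tree beyond a gate. The edge toward the gate is marked, so $w$ moves away from the gate. It cannot end in $S\cup\{x,y\}$. It cannot end at an early position either, since its first edge would then be marked.

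So one end is late. By (b) and (c), the other end lies on the same run, fewer than $t$ steps away. The piece between them differs from $w$, so their union contains a cycle of length at most $2t$. This cycle must use an edge of $w$. It is therefore within distance $T$ of the late end, contrary to (b). ∎

### Step 3: The Green function on a cube

Fix $G\in\mathcal A$ and an isolated frame of any type in $G$. Resetting the switches to states $\tau$ gives a graph $G_\tau$. By (I1) and (I2), it is simple and $d$-regular, and the frame has type $\tau$ in it. We call the family $(G_\tau)$, together with the frame, a *cube*. Let $\Gamma_\tau$ be the marked subgraph of $G_\tau$. It has no cycle and no $x$–$y$ path of length at most $2T$.

Consider a walk of length at most $T$ in $G_\tau$ from a site to a site or to $S$. Apply (I2) in both directions to each maximal unmarked stretch. The stretch must begin in $\{x,y\}$ and end in $\{x,y\}\cup S$. Two stretches cannot occur, since $\Gamma_\tau$ has no short walk to connect them. The walk is therefore of one of two kinds:

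- a path in $\Gamma_\tau$; or
- a path in $\Gamma_\tau$ to $x$ or $y$, then an unmarked walk in $G$, and, if it ends at a site, a final path in $\Gamma_\tau$ from $x$ or $y$.

There are $O(T)$ such walks between given endpoints. Those of the second kind between two sites have length at least $2\rho$.

We next check the spectral gap. Let the columns of $\Xi$ be the vectors $\chi_e$ of the switch edges present in $G$. Lemma 1, applied to $G$, gives $\Xi^TM\Xi=(2/d)I$ with entrywise error $O(q^{-\rho})$. The matrix has polylogarithmic size, so its norm is at most $3/4$. Hence
$$L(G_\tau)\succeq L(G)-\Xi\Xi^T\succeq L(G)/4 .$$
So Lemma 1 applies to the Green function $M_\tau$ of every $G_\tau$ at the pairs just described.

In a given state, let $\bar a_j$ and $\bar b_j$ be the neighbors of $a_j$ and $b_j$ along switch edges. Put
$$\alpha_j=\mathbf 1_{a_j}+q^{-1}\mathbf 1_{\bar a_j},\qquad\omega_j=\mathbf 1_{b_j}+q^{-1}\mathbf 1_{\bar b_j},\qquad\zeta=q^{-3\rho/2}.$$
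Up to entrywise error $O(\zeta)$, the blocks of $M_\tau$ along a chain are
$$\begin{array}{ll}
S\times\text{switch }1:&q^{-\rho_0}\,M(\cdot,x)\,\alpha_1^T,\\
\text{switch }j\times\text{switch }j+1:&c\,q^{-\rho_j}\,\omega_j\alpha_{j+1}^T,\\
\text{switch }k\times S:&q^{-\rho_k}\,\omega_k\,M(y,\cdot).
\end{array} \tag{6}$$
For the first and last lines, note that every walk of length at most $T$ in $G$ from $x$ or $y$ to $S$ is unmarked. By (I2), it could enter the marked edges only through a gate, and then it could not reach $S$. So Lemma 1 sums the unmarked parts to $M(\cdot,x)$ or $M(y,\cdot)$.

Apart from (6) and its transposes, every block between two distinct switches, or between a switch and $S$, is $O(\zeta)$. Indeed, the relevant walks have length at least $2(\rho-\rho/5)$. In particular, all the blocks considered are $O(q^{-\rho})$.

### Step 4: Mixed differences

Put $X(\tau)=\operatorname{tr}(CM_\tau)$. For a set $I$ of switches, let $\partial_I$ denote the mixed difference, on minus off in each. Turning one switch on adds to the adjacency matrix
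$$D=\chi_{ab'}\chi_{ba'}^T+\chi_{ba'}\chi_{ab'}^T .$$
The resolvent identity gives $M_{\rm on}-M_{\rm off}=M_{\rm off}DM_{\rm on}$. By induction and the product rule for differences,
$$\partial_IM=\sum_{\text{orderings }(i_1,\dots,i_r)\text{ of }I}M^{(0)}D_{i_1}M^{(1)}\cdots D_{i_r}M^{(r)}, \tag{7}$$
where in $M^{(j)}$ the switches $i_1,\dots,i_j$ are on and the rest of $I$ are off. Hence, for a constant $A_0$ and any states outside $I$,
$$|\partial_IX|\le r!\,(A_0q^{-\rho})^{r+1}\qquad(r=|I|\ge1). \tag{8}$$

Now fix $\ell$. Let $I$ contain one switch at each position $1,\dots,k$, all taken from chains of length $\ell$. After taking the trace against $C$, each ordering in (7) is a product of $k+1$ blocks. For each $j$, at most one of them is a block of (6), or a transpose, that crosses a segment of index $j$.

If any block is of neither form, the product is $O(q^{-\ell-0.3\rho})$, because $\zeta q^{\rho_j}\le q^{-0.3\rho}$. Otherwise $I$ is a single chain, taken in increasing or decreasing order.

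In increasing order, switch $j$ is off in the factor to the left of $D_j$ and on in the factor to its right. It therefore contributes
$$(\mathbf 1_a+q^{-1}\mathbf 1_{a'})^TD(\mathbf 1_b+q^{-1}\mathbf 1_a)=1-q^{-2}=\frac1{qc}.$$
By (6), the main term is $c^{-1}q^{-\ell}(MCM)(x,y)$. Decreasing order gives the same, by exchanging $a,a'$ with $b,b'$. Thus
$$\partial_IX=\theta_\ell\cdot[I\text{ is a single chain}]+O(q^{-\ell-0.3\rho}),\qquad\theta_\ell=\frac2c\,q^{-\ell}(MCM)(x,y). \tag{9}$$

### Step 5: Anticoncentration on a cube

Let $\tau$ be uniform. We claim that
$$|\mathbf Ee^{\mathrm i\xi X}|=O(n^{-K})\qquad(n^{17}\le|\xi|\le n^K). \tag{10}$$

Since $1/\log n\le|(MCM)(x,y)|=O(1)$, some $\ell$ in our range satisfies $1/q<|\xi\theta_\ell|\le1$. Condition on all switches outside the $m$ chains of that length. Split the remaining bits $\tau_{ij}$ into $k$ blocks by position $j$, with $i$ indexing chains. Let $\tau'$ be an independent copy.

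Write $\square X$ for the alternating sum of $X$ over the $2^k$ ways to take each block from $\tau$ or $\tau'$, with a plus sign when all come from $\tau'$. Applying Cauchy–Schwarz once per block gives
$$|\mathbf Ee^{\mathrm i\xi X}|^{2^k}\le\mathbf Ee^{\mathrm i\xi\square X}. \tag{11}$$
Change the bits in each block one at a time and use (9). This yields
$$\xi\,\square X=\xi\theta_\ell\sum_{i=1}^mZ_i+Y,\qquad Z_i=\prod_{j=1}^k(\tau'_{ij}-\tau_{ij}),$$
with $|Y|=O(m^kq^{-0.3\rho}\log n)=n^{-\Omega(1)}$.

Simply discarding $Y$ would not give (10), so we use the fact that it is nearly a polynomial. The coefficients of the multilinear expansion of $X$ are mixed differences. By (8), its terms of degree above $r_0$ sum in modulus to at most
$$\sum_{r>r_0}(km)^r(A_0q^{-\rho})^{r+1}.$$
For large constant $r_0$, this is below any prescribed power of $1/n$. So $Y$ can be approximated uniformly, to any such accuracy, by a polynomial of bounded degree in the $2km$ bits.

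Since $|Y|=n^{-\Omega(1)}$, boundedly many terms of the exponential series now give a polynomial $p$ of degree $r_1=O(1)$ with
$$|e^{\mathrm iY}-p|\le n^{-2^kK}$$
everywhere. The Walsh expansion of $p$ has at most $(2km+1)^{r_1}$ terms. Each has coefficient of modulus at most $2$ and involves at most $r_1$ chains. Every other chain independently contributes the factor
$$\mathbf Ee^{\mathrm i\xi\theta_\ell Z_i}=1-2^{-k}(1-\cos\xi\theta_\ell)\le1-\Omega(1).$$
The right side of (11) is therefore at most
$$n^{-2^kK}+2(2km+1)^{r_1}e^{-\Omega(m)}=O(n^{-2^kK}).$$
Averaging over the conditioned switches proves (10).

Esseen's concentration inequality [19] now gives
$$\mathbf P\big(|X-z|\le n^{-K}\big)\le O(n^{-K})\int_{-n^K}^{n^K}|\mathbf Ee^{\mathrm i\xi X}|\,d\xi=O(n^{17-K}). \tag{12}$$

### Step 6: Double counting

Let $\nu$ be the number of switches in a frame, and let $\mathcal G$ be the set of all $d$-regular graphs on $[n]$. Count triples consisting of $G\in\mathcal A$, a state $\sigma$, and an isolated frame of type $\sigma$ in $G$. Steps 1 and 2 give at least $|\mathcal A|\,2^\nu W/2$ triples.

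Each triple is determined by its cube and $\sigma$. A cube is determined by its frame and its all-off graph, so at most $|\mathcal G|W$ cubes arise. By (12), each has $O(n^{17-K}2^\nu)$ states whose graph lies in $\mathcal A$. Comparing the two counts gives $|\mathcal A|/|\mathcal G|=O(n^{17-K})$. ∎

## D Proof of Theorem 3

Let $G$ be generic. A computed tuple value differs from the true one by at most $2d\varepsilon$. Thus the true values in a family from step 1 of the algorithm lie within $6d\varepsilon$ of its number $z$. By Lemma 4, the family has at most $\sqrt n$ non-stars, and its stars share one center.

Suppose $z$ comes from a star with center $x$. Then all $n-d-1$ stars with that center are eligible, and they are pairwise disjoint. The non-stars in the family block at most $(d+1)\sqrt n$ of them. By maximality, the family is kept.

Conversely, every kept family contains $n-O(\sqrt n)$ stars with one center $x$, and $|z-\kappa_x|\le6d\varepsilon$. Distinct numbers $\kappa_x$ are more than $n\varepsilon$ apart. So step 3 selects exactly one family for each vertex.

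If $u\sim x$, then for $n-O(\sqrt n)$ vertices $y$ the pair $uy$ is a head for $u$ and a tail for $x$. If $u\ne x$ is not adjacent to $x$, a head of a star centered at $u$ is a tail of a star centered at $x$ only if it joins $u$ to a neighbor of $x$. Including non-stars, the overlap is then $O(\sqrt n)$. Hence step 4 recovers exactly the edges.

There are $O(n^{2d+2})$ tuples, which gives the running time. ∎

## E Proof of Theorem 4

(1) Take a limit of generic graphs with pairs $e\ne e'$ such that $|R(e)-R(e')|\le n\varepsilon$. Lemma 2 gives $(\chi_e^T\phi)^2=(\chi_{e'}^T\phi)^2$ for all harmonic $\phi$. A vector space is not a union of two proper subspaces, so one of $\chi_e\pm\chi_{e'}$ is null. It is nonzero and its positive entries sum to at most $2$. This contradicts Lemma 3(2).

(2) Good graphs have all resistances in $[0,2/\gamma]$, which meets at most $n/8+1$ bins. They therefore have at most $n^{n/4+2}$ different histograms. So at most $n!\,n^{n/4+2}$ labeled good graphs are determined by their histograms among $d$-regular graphs. The number of labeled $d$-regular graphs is $n^{(d/2+o(1))n}$ [16], and $d/2>5/4$. ∎
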